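\documentclass[12pt]{amsart}

\usepackage{fullpage}
\usepackage{amsfonts,amssymb}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\F}{\mathcal F}
\newcommand{\calH}{\mathcal H}
\newcommand{\calN}{\mathcal N}
\newcommand{\gotm}{{\mathfrak m}}
\newcommand{\ve}{\varepsilon}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\newcommand{\sinc}{\operatorname{sinc}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Ridge Kernels with Normalized Weights: the Doubly Exponential Cost of Mean-Periodicity}
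\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ridge kernels with weights on a unit sphere form a universal family if the activation is not mean-periodic. We study how far this hypothesis can be weakened, measuring a family by the least RKHS norm $M(R)$ needed to approximate a fixed function, with fixed accuracy, on a ball of radius $R$. If the weights are normalized in an algebraic norm, then for every bounded mean-periodic activation $M(R)$ is at least doubly exponential in $R$. We show that this bound is attained, and we compute the constant in the top exponent from the complex zeros of the polynomial defining the sphere. For the $\ell^p$ norm and periodic activations such as $|\sin(t/2)|$, the limit of $R^{-1}\log\log(e+M(R))$ is infinite for $p=1,2,\infty$, positive and finite for the other rational $p$, and zero for irrational $p$. For even $p\geq4$ it equals $\frac12\tan(\pi/p)$ in every dimension $d\geq 2$.
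\end{abstract}

\maketitle

\section{Introduction}

By a \textit{Mercer kernel} we mean a continuous symmetric function $k:\R^d\times\R^d\to\R$ all of whose Gram matrices $[k(x_i,x_j)]$ are positive semidefinite. Its Reproducing Kernel Hilbert Space (RKHS) is denoted by $\calH_k$. Throughout, $d\geq2$, $|\cdot|$ is the Euclidean norm and $B_R=\{x\in\R^d:|x|\leq R\}$.

For a real activation $\sigma\in C(\R)$ and a set $W\subset\R^d$, let $\F(\sigma,W)$ be the family of \textit{ridge kernels}
\begin{equation}\label{RK}
k(x,y)=\sum_{j=1}^{\gotm}c_j\,\sigma(\lan w_j,x\ran+b_j)\,\sigma(\lan w_j,y\ran+b_j),\qquad c_j>0,\quad \sum_{j=1}^\gotm c_j=1,
\end{equation}
where $w_j\in W$, $b_j\in\R$ and $\gotm$ is arbitrary. Dziedziul, Kryzhevich and Wieczy\'nski \cite{DKW} call a family \textit{universal} if, for each compact $K$, the sums $\sum_i a_ik(\cdot,x_i)$ with $x_i\in K$ and $k$ in the family are dense in $C(K)$. The normalization of the $c_j$ does not affect this notion. Let $\calN(\sigma,W)$ be the space of all finite sums
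\begin{equation}\label{net}
g(x)=\sum_j a_j\sigma(\lan w_j,x\ran+b_j),\qquad w_j\in W,\quad a_j,b_j\in\R .
\end{equation}
By \cite[Lemma 7.1]{DKW} and its obvious converse, $\F(\sigma,W)$ is universal exactly when $\calN(\sigma,W)$ is dense in every $C(B_R)$.

With the aim of bounding the parameters, it is shown in \cite[Corollary 7.4]{DKW} that $\F(\sigma,\Sp^{d-1})$ is universal if $\sigma$ is \textit{not mean-periodic}, that is, if its translates span a dense subspace of $C(\R)$. The proof works for the unit sphere of any norm, and from now on $W$ denotes such a sphere. The hypothesis excludes all periodic activations. We ask whether it can be dropped, and at what price. The price is measured by the norm which is penalized in regularized least squares.

\begin{definition}
A \textit{target} is a non-zero, integrable, uniformly continuous function $f:\R^d\to\R$, for instance $e^{-|x|^2}$. For a target $f$ and $\ve>0$, the \textit{cost} of $\F(\sigma,W)$ is
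\[
M(R)=\inf\Big\{\|g\|_{\calH_k}:\ k\in\F(\sigma,W),\ g\in\calH_k,\ \sup_{B_R}|f-g|\leq\ve\Big\},\qquad \inf\emptyset=\infty .
\]
\end{definition}

For the kernel \eqref{RK}, $\|g\|^2_{\calH_k}$ is the minimum of $\sum a_j^2/c_j$ over the representations \eqref{net} with the same $w_j,b_j$. This sum is at least $(\sum|a_j|)^2$, with equality when $c_j$ is proportional to $|a_j|$. Hence, as is familiar in kernel learning \cite{MP},
\begin{equation}\label{l1}
M(R)=\inf\Big\{\sum_j|a_j|:\ g\text{ is given by \eqref{net}},\ \sup_{B_R}|f-g|\leq\ve\Big\}.
\end{equation}

Our results come in two parts. The first part gives lower bounds. We call $W$ \textit{algebraic} if some polynomial vanishes on $W$ but not at the origin. This covers polytopes, ellipsoids and the $\ell^p$ spheres with rational $p$. To such a sphere we attach a number $\kappa\geq0$, which measures how far from real the intersections of its complexification with real lines through the origin are. If $\kappa=0$, as for $\Sp^{d-1}$, no mean-periodic activation gives a universal family, so the hypothesis of \cite{DKW} is necessary. If $\kappa>0$, the cost of every bounded mean-periodic activation is at least $\exp\exp(cR)$, with an explicit $c$. See Theorem \ref{lower}.

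The second part shows that this is the true order. For periodic activations such as $|\sin(t/2)|$ or $e^{\cos t}$, and under a non-degeneracy condition on $W$, Theorem \ref{exact} gives
\[
\lim_{R\to\infty}\frac{\log\log M(R)}{R}=\frac1\kappa
\]
for every target and all small $\ve$. For example, with weights on the $\ell^4$ sphere these activations do give universal families, and
\[
M(R)=\exp\exp\big((\tfrac12+o(1))R\big).
\]
Theorem \ref{all} treats all periodic activations. There the cost is governed by a truncated M\"untz sum, and it may be triply exponential or worse. Theorem \ref{lp} covers the whole scale of $\ell^p$ norms.

The earlier results on this problem that we know are qualitative. For unrestricted weights see \cite{LLPS}, and \cite{Tian} for a recent version with ridge kernels. For weights on $\Sp^{d-1}$ see \cite{Ito} and \cite[Section 3]{Pinkus}, where the link with Schwartz's theory \cite{Schwartz} is explained. The necessity of the hypothesis for $\Sp^{d-1}$ itself is elementary and may be folklore. Lower bounds for the coefficients of random features, such as \cite{YS}, concern growth with the dimension. Here the dimension is fixed and the features may be chosen optimally.

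On the Fourier side, our question concerns band-limited functions on the union of the dilates $nW$. Stable sampling on such sets in the plane was studied by Jaming, Negreira and Romero \cite{JNR} and characterized by Rashkovskii, Ulanovskii and Zlotnikov \cite{RUZ}, who also consider uniqueness. It breaks down above a critical bandwidth. Our theorems measure the instability far above that threshold. Two of our tools are classical: the Blaschke product estimate behind quantitative M\"untz theorems (compare \cite{Newman}) and Ingham's products of sinc functions \cite{Ingham}.

\section*{\large{Lower bounds for ridge kernels}}

\section{Preliminaries}

We extend $\lan\cdot,\cdot\ran$ bilinearly to $\C^d$, and write $\hat\mu(z)=\int e^{-i\lan z,x\ran}d\mu(x)$ and $\sinc t=(\sin t)/t$. Positive constants $c,C$ may change from line to line. They never depend on $R$, or on the integer $L$ used later.

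For $z=x+iy\in\C^d$ let $q(z)=u+iv$ be a square root of $\lan z,z\ran$ with $u\geq0$. An even entire function of $q(z)$ is entire in $z$. From $u^2-v^2=|x|^2-|y|^2$ and $u^2+v^2\leq|x|^2+|y|^2$ we get
\begin{equation}\label{root}
|\Im q(z)|\leq|y|,\qquad \Re q(z)\geq|x|-|y|.
\end{equation}
By the Paley--Wiener--Schwartz theorem \cite[Theorem 7.3.1]{Hor}, an entire function bounded by $C(1+|z|)^Ne^{R|\Im z|}$ is the Fourier transform of a distribution supported in $B_R$. We also need \cite[Theorem 4.1.9]{Hor}. Subharmonic and plurisubharmonic functions are allowed to be identically $-\infty$.

\begin{theorem}\label{compact}
A sequence of subharmonic functions on a connected open set, locally uniformly bounded above, either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ to a locally integrable subharmonic function.
\end{theorem}

Call a subset of an $m$-dimensional complex manifold \textit{thick} if, in some holomorphic chart, it contains a subset of $\R^m$ of positive Lebesgue measure. The next lemma is a standard consequence of Theorem \ref{compact}.

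\begin{lemma}\label{propagate}
Let $u_n$ be plurisubharmonic functions on a connected complex manifold $X$, locally uniformly bounded above. If $u_n\to-\infty$ pointwise on a thick set $E$, then $u_n\to-\infty$ locally uniformly on $X$.
\end{lemma}

\begin{proof}
The set of points near which $u_n\to-\infty$ uniformly is open, and by Theorem \ref{compact} it is closed. Suppose that it is empty. Take a small coordinate ball in which $E$ is thick. We may assume that $u_n\leq0$ there. By Theorem \ref{compact} and Egorov's theorem we can pass to a subsequence which is bounded in $L^1_{\rm loc}$ of the ball and satisfies $u_n\leq-2^n$ on a set $E'\subset\R^m$ of positive measure. Then $\sum2^{-n}u_n$ is plurisubharmonic, locally integrable and equal to $-\infty$ on $E'$. But pluripolar subsets of $\R^m$ have measure zero, by Fubini's theorem and the fact that polar subsets of $\R$ have length zero.
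\end{proof}

\begin{definition}
The \textit{hull} $W^*$ is the set of $z\in\C^d$ with the following property: if plurisubharmonic functions $u_n$ on $\C^d$ are locally uniformly bounded above and tend to $-\infty$ on $W$, then $u_n(z)\to-\infty$.
\end{definition}

This is a sequential form of the pluripolar hull. Clearly $W^*=-W^*$. An entire function $F$ vanishing on $W$ vanishes on $W^*$, as we see by taking $u_n=\log|F|$. Lemma \ref{propagate}, applied to $u_n\circ\iota$, gives the following.

\begin{corollary}\label{hull}
Let $X$ be a connected complex manifold and let $\iota:X\to\C^d$ be holomorphic. If $\iota^{-1}(W)$ is thick, then $\iota(X)\subset W^*$.
\end{corollary}

\section{The minimal polynomial of $W$}

Let $W$ be algebraic. Let $P$ be a complex polynomial of least degree with $P|_W=0$ and $P(0)=1$. We normalize its irreducible factors to be $1$ at the origin.

\begin{lemma}\label{minimal}
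The polynomial $P$ is unique, real, even and square-free. Each irreducible factor $Q$ vanishes on a non-empty relatively open set $W_Q\subset W$, and divides every polynomial vanishing on $W_Q$. If $P(z)=0$ and $\nabla P(z)\neq0$, then $z\in W^*$.
\end{lemma}

\begin{proof}
By minimality $P$ is square-free and $W_Q=W\cap\{P/Q\neq0\}$ is not empty. The common real zeros of two coprime polynomials form an algebraic set of dimension at most $d-2$, which cannot contain the topological $(d-1)$-manifold $W_Q$. This proves the claim about $Q$. Thus $P$ divides every polynomial vanishing on $W$. So it is unique, and therefore real and even.

Some partial derivative of $Q$ is not divisible by $Q$. Hence $W_Q$ contains a point $w$ of the manifold $X=\{Q=0,\ \nabla Q\neq0\}\subset\C^d$, which is connected because $Q$ is irreducible. Near $w$, some $d-1$ of the coordinates form a chart of $X$. By invariance of domain, this chart maps a neighbourhood of $w$ in $W$ onto an open subset of $\R^{d-1}$. Corollary \ref{hull} gives $X\subset W^*$.
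\end{proof}

Let $\deg P=2r$. The homogeneous polynomial $\tilde P(u,z)=u^{2r}P(z/u)$ is monic and even in $u$. Denote its roots by $\pm s_1(z),\dots,\pm s_r(z)$, so that
\begin{equation}\label{factor}
P(tz)=\prod_{j=1}^r\big(1-t^2s_j(z)^2\big).
\end{equation}
As an unordered system, the roots are continuous and homogeneous of degree one in $z\in\C^d$. In particular $|s_j(z)|\leq S|z|$ for a constant $S$. Define
\begin{equation}\label{kappa}
\kappa=2\max_{\xi\in\Sp^{d-1}}\sum_{j=1}^r|\Im s_j(\xi)|,\qquad
\varrho=\max_{\xi\in\Sp^{d-1}}\sum_{j=1}^r|s_j(\xi)| .
\end{equation}
Thus $\kappa=0$ means that $P$ is a \textit{real zero polynomial} in the sense of Helton and Vinnikov \cite{HV}. For $W=\Sp^{d-1}$ we have $P=1-\lan z,z\ran$, $\kappa=0$ and $\varrho=1$. By homogeneity and compactness, for each $\kappa'>\kappa$ there is $C$ such that
\begin{equation}\label{imag}
2\sum_{j=1}^r|\Im s_j(\xi+i\eta)|\leq\kappa'|\xi|+C|\eta|,\qquad \xi,\eta\in\R^d .
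\end{equation}

\begin{definition}
An algebraic sphere is \textit{simple} if $P(z)$ and $P(\alpha z)$ are coprime for every real $\alpha>1$.
\end{definition}

This holds if the complex zero sets of all irreducible factors of $P$ have the same distance from the origin. In particular, it holds if $P$ is irreducible.

\begin{lemma}\label{generic}
For almost every $\xi\in\R^d$ the $2r$ roots $\pm s_j(\xi)$ are distinct, and $\pm\xi/s_j(\xi)\in W^*$. If $W$ is simple, then for almost every $\xi$ each positive real quotient $\alpha$ of two different roots satisfies
\begin{equation}\label{dioph}
\inf_{n,n'\geq1}n^2|n\alpha-n'|>0 .
\end{equation}
\end{lemma}

\begin{proof}
Since $\tilde P$ is square-free, its discriminant in $u$ is a non-zero polynomial in $z$. Where it does not vanish, the roots are distinct and hence non-zero. Then $\pm1/s_j(\xi)$ are simple zeros of $t\mapsto P(t\xi)$, and Lemma \ref{minimal} applies.

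On a real ball $U$ where the discriminant does not vanish, the roots are analytic functions. Let $\alpha$ be the quotient of two of them. If $\alpha$ is not real-valued, it is real only on a null set. If it is real-valued and non-constant, preimages of null sets under $\alpha$ are null, and almost every real number satisfies \eqref{dioph}.

It remains to exclude that $\alpha$ is a positive constant. We may then assume $\alpha>1$. The resultant of $\tilde P(u,z)$ and $\tilde P(u,\alpha z)$ in $u$ vanishes on $U$, hence identically, so these polynomials have a non-constant homogeneous common factor. It is not a power of $u$, because $\deg P=2r$. Setting $u=1$ contradicts simplicity.
\end{proof}

\section{Mean-periodic activations}

For a target $f$, a number $\ve>0$ and a complex function $\nu\in L^1(\R^d)$ put
\[
\Delta(\nu)=\Big|\int f\nu\Big|-\ve\|\nu\|_1 .
\]
Targets are bounded, so $\Delta$ is continuous on $L^1$. If $|f-g|\leq\ve$ on $B_R$ and $g\nu$ is integrable, then
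\begin{equation}\label{dual}
\Delta(\nu)\leq\Big|\int g\nu\Big|+\int_{|x|>R}|f-g|\,|\nu| .
\end{equation}

\begin{lemma}\label{test}
Let $f$ be a target and let $G\not\equiv0$ be entire. There are $\ve_0>0$ and a closed ball $D\subset\R^d$, free of zeros of $G$, with the following property. If $\ve<\ve_0$, $\mu\in L^1(\R^d)$, and $\hat\mu$ is smooth and has no zeros in $D$, then $\Delta(\mu*h)>0$ for some compactly supported $h\in L^1(\R^d)$.
\end{lemma}

\begin{proof}
Choose $D$ so that $G(\xi)\hat f(-\xi)\neq0$ on $D$. There is a Schwartz function $\psi$ with $\hat\psi$ supported in $D$, $\|\psi\|_1=1$ and $\ve_0:=|\int f\psi|>0$. Then $\Delta(\psi)>0$ and $\psi=\mu*h_0$, where $\hat h_0=\hat\psi/\hat\mu\in C_c^\infty$. Let $h$ be the restriction of $h_0$ to a large ball.
\end{proof}

By the Hahn--Banach theorem, $\sigma$ is mean-periodic if and only if there is a compactly supported measure $\omega\neq0$ with
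\begin{equation}\label{mp}
\int\sigma(t+b)\,d\omega(t)=0,\qquad b\in\R .
\end{equation}
We say that $\sigma$ has \textit{type} $a>0$ if $\omega$ can be taken even or odd and supported in $[-a,a]$. Every mean-periodic function has some type, since $\omega$ may be convolved with its reflection. A $2\pi$-periodic function has type $\pi$, with $\omega=\delta_\pi-\delta_{-\pi}$.

\begin{theorem}\label{lower}
Let $W$ be algebraic, let $\sigma$ be mean-periodic of type $a$, and let $f$ be a target. The following holds for all sufficiently small $\ve>0$.
\begin{enumerate}[\rm(i)]
\item If $\kappa=0$, then $\calN(\sigma,W)$ is not dense in $C(B_R)$ for any $R>a\varrho$, and $M(R)=\infty$ for large $R$.
\item If $\kappa>0$ and $\sigma$ is bounded, then
\[
\liminf_{R\to\infty}\frac{\log\log M(R)}{R}\geq\frac{\pi}{a\kappa}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1.} We lift $\hat\omega$ to $\C^d$. After multiplying $\omega$ by a constant, write $\hat\omega(t)=t^m\phi(t)$, where $\phi$ is even and entire, $\phi(0)=1$ and $|\phi(t)|\leq Ce^{a|\Im t|}$. By Hadamard's theorem $\phi(t)=\prod_\zeta(1-t^2/\zeta^2)$ with $\sum|\zeta|^{-2}<\infty$. Using \eqref{factor}, put
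\[
G_0(z)=\prod_\zeta P(z/\zeta)=\prod_{j=1}^r\phi(s_j(z)),\qquad G(z)=\lan z,z\ran^mG_0(z).
\]
The first product converges locally uniformly, because $P(z)=1+O(|z|^2)$. So $G$ is entire and $G\not\equiv0$. If $w\in W$, we may number the roots so that $s_1(w)=1$. Then
\begin{equation}\label{divide}
G(tw)=\hat\omega(t)\,H_w(t),\qquad H_w(t)=|w|^{2m}t^m\prod_{j=2}^r\phi(ts_j(w)).
\end{equation}
Take $\ve_0$ and $D$ from Lemma \ref{test} for this $G$, and let $\ve<\ve_0$.

\textbf{Step 2.} Let $\kappa=0$. For $\xi,\eta\in\R^d$, the function $t\mapsto G_0(\xi+t\eta)$ is bounded on $\R$ by a constant independent of $\xi,\eta$. Its exponential type is at most $a\varrho|\eta|$, since $|t|^{-1}\sum|s_j(\xi+t\eta)|\to\sum|s_j(\eta)|$ as $|t|\to\infty$. The Phragm\'en--Lindel\"of principle gives $|G_0(\xi+i\eta)|\leq Ce^{a\varrho|\eta|}$.

Let $\rho\in C_c^\infty$ be a probability density supported in $B_\delta$. Then $G\hat\rho=\hat\mu$ for a non-zero $\mu\in C_c^\infty$ supported in $B_{a\varrho+\delta}$. The image $\mu_w$ of $\mu$ under $x\mapsto\lan w,x\ran$ has Fourier transform $\hat\mu(tw)$. As the $s_j(w)$ are real, $H_w(t)\hat\rho(tw)$ is the transform of a function in $C_c^\infty(\R)$. By \eqref{divide}, $\mu_w$ is the convolution of this function with $\omega$. So \eqref{mp} yields
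\begin{equation}\label{annih}
\int\sigma(\lan w,x\ran+b)\,\mu(x)\,dx=0,\qquad w\in W,\ b\in\R .
\end{equation}
Since $\delta$ is arbitrary, the first claim of (i) follows. For small $\delta$ the function $\hat\mu$ has no zeros in $D$, and Lemma \ref{test} gives a compactly supported $\nu=\mu*h$ with $\Delta(\nu)>0$. It also satisfies \eqref{annih}. Once $B_R$ contains its support, no $g\in\calN(\sigma,W)$ can satisfy \eqref{dual}. This proves (i).

\textbf{Step 3.} Let $\kappa>0$. Now $G$ may grow exponentially on $\R^d$, and we compensate with an analytic density $\rho$. Fix $\beta>a\kappa/\pi$ and numbers $y_0,y_1$ with $a\kappa/2<y_1<y_0<\pi\beta/2$. By \eqref{imag},
\begin{equation}\label{Gbound}
|G(\xi+i\eta)|\leq C\exp(y_1|\xi|+C|\eta|).
\end{equation}
Let $\rho$ be the probability density proportional to $\exp(-A\cosh(|x|/\beta))$. It concentrates at the origin as $A\to\infty$, so we can fix $A$ such that $\hat\rho$ has no zeros in $D$. Replacing $|x|$ by $q(z)$ extends $\rho$ to an entire function. From \eqref{root} and $\Re\cosh(u+iv)=\cosh u\cos v$ we get
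\[
|\rho(x+iy)|\leq C\exp(-ce^{|x|/\beta}),\qquad |y|\leq y_0 .
\]
Shift the integration in $\hat\rho(\xi+i\eta)$ to $\R^d-iy_0\xi/|\xi|$. This gives
\[
|\hat\rho(\xi+i\eta)|\leq Ce^{-y_0|\xi|}\int\exp\big(|\eta||x|-ce^{|x|/\beta}\big)dx
\leq C\exp\big(-y_0|\xi|+\beta|\eta|\log(1+|\eta|)+C|\eta|\big).
\]
In the last step we used $\max_s\,(Ts-ce^{s/\beta})\leq\beta T\log(\beta T/c)$ with $T=1+|\eta|$. Together with \eqref{Gbound},
\[
|(G\hat\rho)(\xi+i\eta)|\leq C\exp\big(-(y_0-y_1)|\xi|+\beta|\eta|\log(1+|\eta|)+C_1|\eta|\big).
\]
Define $\mu$ by $\hat\mu=G\hat\rho$. Shifting the inversion integral to $\R^d+itx/|x|$, $t\geq0$, we obtain
\[
|\mu(x)|\leq C\exp\big(-t|x|+\beta t\log(1+t)+C_1t\big).
\]
For large $|x|$ take $1+t=e^{(|x|-C_1-1)/\beta}$. The exponent becomes $-t$. Hence
\begin{equation}\label{tail}
|\mu(x)|\leq C\exp(-ce^{|x|/\beta}),\qquad x\in\R^d .
\end{equation}

\textbf{Step 4.} This $\mu$ again satisfies \eqref{annih}. Indeed, let $\chi\in C_c^\infty(\R)$ and $\chi(0)=1$. By \eqref{divide}, $\chi(t/n)\hat\mu(tw)$ is the transform of $\omega*h_n$ for a Schwartz function $h_n$. Since $\sigma$ is bounded, $\omega*h_n$ annihilates its translates. Moreover $\omega*h_n\to\mu_w$ in $L^1(\R)$.

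Take $\nu=\mu*h$ from Lemma \ref{test}. It satisfies \eqref{annih} and, with other constants, \eqref{tail}. For any $g$ admissible in \eqref{l1}, inequality \eqref{dual} gives
\[
0<\Delta(\nu)\leq C\Big(\|f\|_\infty+\|\sigma\|_\infty\sum_j|a_j|\Big)\exp(-ce^{R/\beta}).
\]
So the lower limit in (ii) is at least $1/\beta$. As $\ve_0$ does not depend on $\beta$, we may let $\beta\downarrow a\kappa/\pi$.
\end{proof}

The function $\nu$ depends on $\sigma$ only through $\omega$. Thus the lower bound $1/\kappa$ persists even if every term of \eqref{RK} has its own $2\pi$-periodic activation bounded by $1$.

\section*{\large{Sharpness of the lower bounds}}

\section{Approximation with periodic activations}

From now on $\sigma$ is continuous and $2\pi$-periodic, with Fourier coefficients $\sigma_n$. For integers $L\geq1$ and real $u>0$ put
\[
\Lambda_L=\{1\leq n\leq L:\ |\sigma_n|\geq e^{-L}\},\qquad
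\Sigma(L)=\sum_{n\in\Lambda_L}\frac1n,\qquad
L_\sigma(u)=\inf\{L:\Sigma(L)\geq u\}.
\]
The sets $\Lambda_L$ increase with $L$. Since $\Sigma(L)\leq1+\log L$, we have $L_\sigma(u)\geq e^{u-1}$. The next proposition holds for the unit sphere of any norm.

\begin{proposition}\label{upper}
Let $\gamma>0$ and let $E\subset\R^d$ have positive measure. Suppose that for each $\xi\in E$ there are finitely many numbers $\tau_l$ with $\Im\tau_l>0$ such that
\begin{enumerate}[\rm(a)]
\item $\tau_l\xi\in W^*$ for all $l$;
\item $\inf_{n,n'\geq1}(n+n')^2|n\tau_l-n'\tau_{l'}|>0$ for $l\neq l'$;
\item $2\sum_l|\Im(1/\tau_l)|>\gamma|\xi|$.
\end{enumerate}
Then for every target, every $\ve>0$ and all large $R$,
\[
\log M(R)\leq L\log^2L,\qquad\text{where } L=L_\sigma(R/\gamma).
\]
\end{proposition}

\begin{proof}
Suppose that $L<\infty$ and $M(R)>M_0:=\exp(L\log^2L)$ along a sequence $R\to\infty$. All limits below are taken along this sequence. Note that $R\leq\gamma(1+\log L)$.

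\textbf{Step 1.} By \eqref{l1}, the convex symmetric set of sums \eqref{net} with $\sum|a_j|\leq M_0$ misses the $\ve$-ball around $f$ in $C(B_R)$. The Hahn--Banach theorem gives a real measure $\mu_R$ on $B_R$, of total variation $1$, such that
\begin{equation}\label{HB}
\int f\,d\mu_R\geq\ve,\qquad
\Big|\int\sigma(\lan w,x\ran+b)\,d\mu_R(x)\Big|\leq\frac{\|f\|_\infty}{M_0},\quad w\in W,\ b\in\R .
\end{equation}
Let $F_R=\hat\mu_R$, so that $|F_R(z)|\leq e^{R|\Im z|}$. Taking Fourier coefficients in $b$ and using $W=-W$, we get $|F_R(nw)|\leq\|f\|_\infty e^L/M_0$ for $n\in\Lambda_L$ and $w\in W$. Hence the plurisubharmonic functions
\[
u_R(z)=\frac1{L\log L}\max_{n\in\Lambda_L}\log|F_R(nz)|
\]
tend to $-\infty$ on $W$. They satisfy $u_R(z)\leq C|z|$, so they tend to $-\infty$ at each point of $W^*$.

\textbf{Step 2.} Fix $\xi\in E$. Constants may now depend on $\xi$. The function $\varphi(t)=e^{iR|\xi|t}F_R(t\xi)$ is bounded by $1$ in the upper half-plane. Let
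\[
Z=\{n\tau_l:\ n\in\Lambda_L,\ l\text{ arbitrary}\},\qquad
\Pi(t)=\prod_{\zeta\in Z}\frac{t-\zeta}{t-\bar\zeta},
\]
and let $\Pi_\zeta$ be this product without the factor belonging to $\zeta$. The set $Z$ has at most $CL$ points, of modulus at most $CL$. By (b) their mutual distances are at least $cL^{-2}$. Therefore
\[
|\Pi_\zeta(\zeta)|\geq(cL^{-3})^{CL}\geq\exp(-CL\log L).
\]
On the other hand, $(L\log L)^{-1}\max_Z\log|\varphi|\to-\infty$ by (a) and Step 1. So the number $\theta=\sum_{\zeta\in Z}|\varphi(\zeta)/\Pi_\zeta(\zeta)|$ satisfies $R^{-1}\log\theta\to-\infty$.

The function $\varphi-\sum_\zeta\varphi(\zeta)\Pi_\zeta/\Pi_\zeta(\zeta)$ vanishes on $Z$ and is bounded by $1+\theta$ in the upper half-plane. Dividing it by the Blaschke product $\Pi$, we obtain
\begin{equation}\label{blaschke}
|\varphi(t)|\leq\theta+(1+\theta)|\Pi(t)|,\qquad\Im t>0 .
\end{equation}
Fix such a $t$. From $|t-\zeta|^2=|t-\bar\zeta|^2-4\Im t\,\Im\zeta$ we get
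\[
\log|\Pi(t)|\leq-2\Im t\sum_l\sum_{n\in\Lambda_L}\frac{n\Im\tau_l}{|t-n\bar\tau_l|^2}
=-2\Im t\;\Sigma(L)\sum_l|\Im(1/\tau_l)|+O(1).
\]
Recall that $\Sigma(L)\geq R/\gamma$. By (c), the number $\delta=2\gamma^{-1}\sum_l|\Im(1/\tau_l)|-|\xi|$ is positive. For $v_R(t)=R^{-1}\log|F_R(t\xi)|$, inequality \eqref{blaschke} now gives
\begin{equation}\label{negative}
\limsup v_R(t)\leq-\delta|\Im t|
\end{equation}
in the upper half-plane. Since $W^*=-W^*$, the same argument applies to $-\xi$ and gives \eqref{negative} in the lower half-plane.

\textbf{Step 3.} The functions $v_R$ are subharmonic on $\C$ and $v_R(t)\leq|\xi||t|$. An $L^1_{\rm loc}$ limit $v$ of a subsequence would satisfy $v\leq-\delta|\Im t|$ almost everywhere. Being subharmonic and bounded above on $\C$, it would be constant, which is absurd. By Theorem \ref{compact}, $v_R\to-\infty$ locally uniformly.

Taking $t=1$, we see that $R^{-1}\log|F_R|\to-\infty$ at every point of $E$. By Lemma \ref{propagate}, $F_R\to0$ locally uniformly on $\C^d$. Thus $\int f_1\,d\mu_R\to0$ whenever $f_1$ is continuous and integrable and $\hat f_1$ has compact support. The target $f$ is a uniform limit of such functions, so $\int f\,d\mu_R\to0$. This contradicts \eqref{HB}.
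\end{proof}

\section{The cost of universality}

\begin{definition}
A continuous $2\pi$-periodic activation is \textit{full} if $|\sigma_n|\geq\exp(-n^{1+o(1)})$ as $n\to+\infty$.
\end{definition}

Examples are $|\sin(t/2)|$, for which $|\sigma_n|\asymp n^{-2}$, and $e^{\cos t}$, for which $\sigma_n\geq2^{-n}/n!$. For a full activation $\Sigma(L)\sim\log L$, and hence $\log L_\sigma(u)\sim u$.

\begin{theorem}\label{exact}
Let $W$ be algebraic and simple, and let $\sigma$ be full.
\begin{enumerate}[\rm(i)]
\item If $\kappa=0$, then $\calN(\sigma,W)$ is dense in $C(B_R)$ for $R<\pi\varrho$ and is not dense for $R>\pi\varrho$.
\item If $\kappa>0$, then $\F(\sigma,W)$ is universal, and for every target and all sufficiently small $\ve$,
\[
\lim_{R\to\infty}\frac{\log\log M(R)}{R}=\frac1\kappa .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The case $R>\pi\varrho$ is contained in Theorem \ref{lower}. Let $R<\pi\varrho$, and suppose that a measure $\mu\neq0$ on $B_R$ annihilates $\calN(\sigma,W)$. For all large $n$ the function $\hat\mu(nz)$ vanishes on $W$, hence on $W^*$. Choose $\xi$ as in Lemma \ref{generic} with $\hat\mu(\xi)\neq0$ and $\pi\sum|s_j(\xi)|>R|\xi|$. The points $\pm n/s_j(\xi)$ are distinct by \eqref{dioph}. So $t\mapsto\hat\mu(t\xi)$ has at least $2T\sum|s_j(\xi)|-O(1)$ zeros in $|t|\leq T$. It is bounded by $Ce^{R|\xi||\Im t|}$, and Jensen's formula gives
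\[
2T\sum_j|s_j(\xi)|\leq\frac2\pi R|\xi|\,T+O(\log T).
\]
This is false for large $T$.

(ii) Let $0<\gamma<\kappa$. Let $E$ be the set of $\xi$ as in Lemma \ref{generic} for which $2\sum|\Im s_j(\xi)|>\gamma|\xi|$. It has positive measure. For $\xi\in E$, let $\tau_l$ be the reciprocals of those roots $\pm s_j(\xi)$ which lie in the open lower half-plane. Conditions (a) and (c) of Proposition \ref{upper} hold. A quotient $\tau_l/\tau_{l'}$ is either non-real or positive. Condition (b) is obvious in the first case and follows from \eqref{dioph} in the second. Thus $\log\log M(R)\leq(1+o(1))R/\gamma$ for every target and every $\ve$.

A continuous function on a ball extends to a target, so the family is universal. Finally, let $\gamma\uparrow\kappa$ and use Theorem \ref{lower} with $a=\pi$.
\end{proof}

The same proof gives the limit $2/\kappa$ for the triangle wave $\arcsin(\sin t)$. Indeed, it has type $\pi/2$, with $\omega=\delta_{\pi/2}+\delta_{-\pi/2}$, and $\Sigma(L)\sim\frac12\log L$. For an arbitrary periodic activation we have the following two-sided estimate.

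\begin{theorem}\label{all}
Let $W$ be algebraic with $\kappa>0$. There are $\gamma,K>0$, depending only on $W$, such that for every continuous $2\pi$-periodic $\sigma$, every target, all sufficiently small $\ve$ and all large $R$,
\[
\tfrac12L_\sigma(R/K)\leq\log M(R)\leq L_\sigma(R/\gamma)^2 .
\]
Infinite values are allowed.
\end{theorem}

\begin{proof}
For the upper bound apply Proposition \ref{upper} with $\gamma=\kappa/(2r)$ and a single number $\tau_1$, the reciprocal of a root $\pm s_j(\xi)$ with the most negative imaginary part. Condition (b) is void. By \eqref{kappa} and Lemma \ref{generic}, conditions (a) and (c) hold on a set of positive measure.

For the lower bound put
\[
\Phi(z)=P(z)\sinc^{2r}\big(\sqrt3\,S\,q(z)\big),\qquad K_0=2\sqrt3\,rS .
\]
On real arguments $\sinc^2t\leq(1+t^2/3)^{-1}$ and $|P(\xi)|\leq(1+S^2|\xi|^2)^r$. Hence $|\Phi|\leq1$ on $\R^d$. Also $\Phi$ is even, $\Phi(0)=1$ and $\Phi|_W=0$. Fix a smooth probability density $\rho$ supported in $B_1$, let $A=e/\min_{w\in W}|w|$, and define $\mu_L$ by
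\[
\hat\mu_L(z)=\lan z,z\ran\,\hat\rho(z)\,\Psi_L(z),\qquad
\Psi_L(z)=\sinc^L\Big(\frac{Aq(z)}L\Big)\prod_{n\in\Lambda_L}\Phi(z/n).
\]
By \eqref{root}, $\mu_L$ is supported in the ball of radius $1+A+K_0\Sigma(L)$. As $L\to\infty$, the functions $\hat\mu_L$ converge locally uniformly to an entire function $G\not\equiv0$.

By Bernstein's inequality all derivatives of $\Phi$ are bounded on $\R^d$, and $\nabla\Phi(0)=0$. So each derivative of $\Phi(\xi/n)$ of positive order is $O((1+|\xi|)n^{-2})$. The same holds, with $L^{-2}$ in place of $n^{-2}$, for each of the $L$ sinc factors. All factors are bounded by $1$. By the Leibniz rule, $|\partial^\alpha\Psi_L(\xi)|\leq C_\alpha(1+|\xi|)^{|\alpha|}$ uniformly in $L$. Thus $\hat\mu_L$ is bounded in the Schwartz space and converges there. Consequently $\mu_L\to\mu$ in $L^1$, where $\hat\mu=G$. For small $\ve$, Lemma \ref{test} gives a compactly supported $h$ such that $\nu_L=\mu_L*h$ satisfies $\Delta(\nu_L)\geq c$ for large $L$.

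For $w\in W$ and $b\in\R$, Fej\'er's theorem gives
\[
\Big|\int\sigma(\lan w,x\ran+b)\,\nu_L(x)\,dx\Big|\leq C\sum_{n\neq0}n^2|\hat\rho(nw)|\,|\sigma_n|\,|\Psi_L(nw)| .
\]
The terms with $|n|\in\Lambda_L$ vanish. For the other $|n|\leq L$ we have $|\sigma_n|<e^{-L}$. For $|n|>L$ the sinc factors give $|\Psi_L(nw)|\leq e^{-L}$. So the sum is at most $Ce^{-L}$, uniformly in $w$ and $b$. By \eqref{dual}, $M(R)\geq ce^L$ whenever $L$ is large and $R\geq K_0\Sigma(L)+C$. With $K=2K_0$ and $R$ large, this applies to all large $L<L_\sigma(R/K)$. Hence $\log M(R)\geq L_\sigma(R/K)-C$, which suffices.
\end{proof}

For example, let $\sigma(t)=\sum n^{-2}\cos nt$, where $n$ runs over the primes. Then $\Sigma(L)=\log\log L+O(1)$ by Mertens' theorem. On the spheres of Theorem \ref{all} this activation gives a universal family with $\log\log\log M(R)\asymp R$.

\section{The $\ell^p$ spheres}

\begin{theorem}\label{lp}
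Let $W$ be the unit sphere of the $\ell^p$ norm, $1\leq p\leq\infty$, and let $\sigma$ be full. For every target and all sufficiently small $\ve$ the limit
\[
\Theta(p)=\lim_{R\to\infty}\frac{\log\log(e+M(R))}{R}
\]
exists, and it does not depend on $\sigma$, $f$ or $\ve$. Moreover:
\begin{enumerate}[\rm(i)]
\item $\Theta(p)=\infty$ for $p=1,2,\infty$, and the critical radii $\pi\varrho$ are $2^{d-1}\pi$, $\pi$ and $\sqrt d\,\pi$, respectively;
\item $0<\Theta(p)<\infty$ for all other rational $p$;
\item $\Theta(p)=\frac12\tan(\pi/p)$ for even integers $p\geq4$;
\item $\Theta(p)=0$ for irrational $p$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1.} For $p=1,2,\infty$ the minimal polynomials are
\[
\prod_{v\in\{-1,1\}^d}(1-\lan v,z\ran),\qquad 1-\lan z,z\ran,\qquad\prod_{j=1}^d(1-z_j^2).
\]
These spheres are simple and have $\kappa=0$. The sums $\sum|s_j(\xi)|$ are $\frac12\sum_v|\lan v,\xi\ran|$, $|\xi|$ and $\|\xi\|_1$. Their maxima on $\Sp^{d-1}$ are $2^{d-1}$, $1$ and $\sqrt d$. So (i) follows from Theorems \ref{lower} and \ref{exact}.

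\textbf{Step 2.} Let $1<p<\infty$ and let all coordinates of $\xi$ be positive. We claim that
\begin{equation}\label{monodromy}
e^{2\pi in/p}\,\xi/\|\xi\|_p\in W^*,\qquad n\in\Z .
\end{equation}
Let $X$ be the universal cover of $Y=\{u\in(\C\setminus\{0\})^d:\sum u_j=1\}$. The map $u\mapsto(u_1^{1/p},\dots,u_d^{1/p})$ sends the open real simplex into $W$ and continues to a holomorphic map $\iota:X\to\C^d$. By Corollary \ref{hull}, $\iota(X)\subset W^*$. Now $Y$ is the complement of $d$ distinct hyperplanes in an affine space. Composing small loops around them gives a loop along which every $u_j$ winds once around zero. Continuation along this loop multiplies $\iota$ by $e^{2\pi i/p}$. This proves \eqref{monodromy}.

\textbf{Step 3.} Let $p$ be irrational. For any $N$ we can choose $N$ distinct numbers $e^{2\pi in/p}$ with imaginary part greater than $1/2$. Divide them by $\|\xi\|_p$ to get $\tau_1,\dots,\tau_N$. Their mutual quotients are not real, and
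\[
2\sum_l|\Im(1/\tau_l)|>N\|\xi\|_p\geq N|\xi|/\sqrt d .
\]
So Proposition \ref{upper} applies with arbitrarily large $\gamma$. This proves (iv).

\textbf{Step 4.} Let $p=m/n$ be rational, $p\neq1,2$. The product of $1-\sum_j\zeta_ju_j$ over all $d$-tuples of $2n$-th roots of unity $\zeta_j$ is a polynomial in $u_1^{2n},\dots,u_d^{2n}$. Substituting $z_j^{2m}$ for $u_j^{2n}$ gives a polynomial which vanishes on $W$ and equals $1$ at the origin. Thus $W$ is algebraic. Since $P$ vanishes on $W^*$ and $e^{2\pi i/p}$ is not real, \eqref{monodromy} shows that $\kappa>0$.

The part of $W$ in an open orthant is a connected real-analytic manifold. By Lemma \ref{minimal}, each irreducible factor of $P$ vanishes on one of these parts, and any two factors therefore differ by sign changes of the variables. Their zero sets have the same distance from the origin, so $W$ is simple. Theorem \ref{exact} gives $\Theta(p)=1/\kappa$, which proves (ii).

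For even $p$, the polynomial $1-\sum z_j^p$ defines a smooth projective hypersurface of positive dimension. Hence it is irreducible and equals $P$. The roots $\pm s_j(\xi)$ are $\|\xi\|_pe^{2\pi in/p}$, $0\leq n<p$. As $\max_{\Sp^{d-1}}\|\xi\|_p=1$,
\[
\kappa=\sum_{n=0}^{p-1}\Big|\sin\frac{2\pi n}p\Big|=2\cot\frac\pi p .
\]
This proves (iii).
\end{proof}

\section{Discussion}

In \cite[Section 8]{DKW} a ridge kernel is selected by minimizing the regularized risk
\[
\frac1N\sum_{i=1}^N(g(x_i)-y_i)^2+\lambda\|g\|^2_{\calH_k},\qquad|y_i|\leq1,
\]
without normalizing the $c_j$. Comparison with $g=0$ shows that the minimizer in any $\calH_k$ satisfies $\lambda\|g\|_{\calH_k}^2\leq1$. So it can be within $\ve$ of a target on $B_R$ only if
\[
\lambda^{-1}\sum_jc_j\geq M(R)^2 .
\]
For an algebraic sphere, a bounded mean-periodic activation and small $\ve$, this ratio must be at least doubly exponential in $R$. Neither a larger sample, nor more terms, nor an adaptive choice of $w_j$ and $b_j$ changes this.

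Some questions remain open. We do not know the best constants in Theorem \ref{all} for irregular spectra, or the exact order of $M(R)$ for irrational $p$. Our lower bounds also do not cover spheres that satisfy a polynomial equation only when the polynomial vanishes at the origin.

\end{document}
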